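\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\bu{\mathbf{u}}

\begin{document}

\title[The cost of a square-root-free reciprocal square root]{A Newton Step of Any Order and the Cost of a Square-Root-Free Reciprocal Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Square-root-free algorithms for the reciprocal square root refine a seed by Newton or Halley steps, which takes on the order of $\log p$ operations in precision $p$. We show that this is exponentially more than necessary. While the iterate is much less accurate than the format, a compensation step of very high order can be carried out in eleven floating-point operations, one of them a division. This gives the correctly rounded reciprocal square root in $19\log_2\log_2p+O(1)$ operations, and other algebraic functions in $O(\log\log p)$. We then prove that every square-root-free algorithm needs $(\log\log p)^{1/2-o(1)}$ operations, whatever use it makes of division, fused multiply-adds, magic constants and its own rounding errors. The same lower bound holds for the cube root even when a square root instruction is available.
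\end{abstract}


\maketitle

Borges \cite{Borges} used the fused multiply-add (FMA) to build very accurate Newton and Halley compensations for the reciprocal square root. For machines without a fast square root, he combined the Halley compensation and one division with a seed obtained from a magic constant. Borges, Jeannerod and Muller \cite{BJM} later showed that the compensations occasionally misround. They also gave a correctly rounded algorithm whose length does not depend on the precision $p$, but it calls the square root. In this paper we ask what it costs to do without that instruction. The usual iterations \cite{BZ,Day,Markstein} multiply the number of correct bits by a constant at each step and so take about $\log p$ steps. The same cost is charged for a word-sized square root in recent work such as \cite{Bui}, and constant time has been achieved with tables of size exponential in $p$ \cite{GJ}.

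We show that the true cost lies between $(\log\log p)^{1/2-o(1)}$ and $O(\log\log p)$. For the upper bound we continue the sequence Newton, Halley, \dots\ to very high order and evaluate the whole compensation with one division. That integer division can evaluate a polynomial in constant time is due to Mansour, Schieber and Tiwari and to Bshouty (see \cite[\S 2]{LZ} and \cite{BMST92}). Their method needs integers much longer than the result. Our observation is that an iteration has this room in its significand until its last few steps.

The closest lower bounds are those of \cite{MST,BMST97}. They show that exact arithmetic with the floor function needs $\Omega(\log p)$ steps for $p$ bits of a square root when the only constants are $0$ and $1$. Our algorithm shows that a few precomputed floating-point constants defeat this bound. With arbitrary constants and unbounded integers, every function on a finite set takes constant time \cite[Corollary 6]{LZ}. A lower bound that allows both division and magic constants must therefore use the finite precision.

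\section{Mathematical Preliminaries}

Let $\F$ be the radix 2 floating-point numbers of precision $p$, with rounding to nearest, and put $\bu=2^{-p}$. We take $p$ large and ignore overflow and underflow. Our algorithms need only exponents of size $O(p)$.

A {\em program} is written for one precision. It may use any precomputed constants, the operations $+,-,\times,/$, FMA and square root, and comparisons with branching. It is {\em square-root-free} if it does not call the square root. Its {\em cost} is the largest number of instructions executed on any input.

For the lower bound we also allow integers of $O(p)$ bits, with $+,-,\times$, division with remainder, shifts and extraction of a contiguous bit field. We allow reinterpretation between integers and floating-point numbers, and lookups in tables of up to $2^{\sqrt p/2}$ entries. The exponent field is assumed to have at most $\sqrt p/2$ bits; in the IEEE 754 formats it has $O(\log p)$. This covers all the algorithms of \cite{Borges}.

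By an {\em algebraic function} we mean a continuous $f:[1,2]\to(0,\infty)$ with
$$F(x,f(x))=0,\qquad \frac{\partial F}{\partial y}(x,f(x))\ne0\qquad(1\le x\le2),$$
where $F\in\Z[x,y]$ is irreducible over $\C$. The reciprocal square root has $F=xy^2-1$. Implied constants may depend on $F$ but never on $p$.

\begin{theorem}\label{upper}
There is a square-root-free program of cost $19\log_2\log_2p+O(1)$ that returns the correctly rounded value of $1/\sqrt x$ for all $x\in\F\cap[1,4)$. Every algebraic function can be correctly rounded on $\F\cap[1,2]$ by a square-root-free program of cost $O(\log\log p)$.
\end{theorem}

\begin{theorem}\label{lower}
Suppose that a program computes an algebraic function $f$ on $\F\cap[1,2]$ with error at most $2^{-p/2}$. Suppose also that either
\begin{enumerate}
\item[(a)] the program is square-root-free and $\deg_yF\ge2$, or
\item[(b)] the Galois group of $F$ over $\C(x)$ is not a $2$-group.
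\end{enumerate}
Then the cost of the program is $\Omega\bigl(\sqrt{\log\log p/\log\log\log p}\bigr)$.
\end{theorem}

Case (a) includes $\sqrt x$ and $1/\sqrt x$. Case (b) includes $x^{\pm1/n}$ whenever $n$ is not a power of two. Thus, with all the basic IEEE 754 operations, $x^{1/n}$ can be computed to within $O(\bu)$ at bounded cost if and only if $n$ is a power of two.

\section{Computing the reciprocal square root without a square root}

Let $y>0$ be an estimate and put $e=1-xy^2$. If $|e|<1$ then
$$\frac1{\sqrt x}=y(1-e)^{-1/2}\approx yS(e),\qquad S(\xi)=\sum_{j=0}^{m-1}\binom{2j}{j}\Bigl(\frac\xi4\Bigr)^j.$$
The cases $m=2$ and $m=3$ are the Newton and Halley compensations of \cite{Borges}. If $|e|\le2^{-n}$ the result has about $b=mn$ correct bits, so we need only $b$ bits of $e$. Let $E$ be an integer close to $2^be$, and put
$$W=2^{b+2},\qquad T(X)=\sum_{j=0}^{m-1}\binom{2j}{j}W^{m-1-j}X^j.$$
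Then $T(E)=W^{m-1}S(2^{-b}E)$. Since $T$ has integer coefficients,
\begin{equation}
T(B)\equiv T(E)\pmod{B-E}
\label{cong}
\end{equation}
for every integer $B$. For large $B$ this makes $T(E)$ the remainder of the constant $T(B)$ on division by $B-E$, and an FMA computes that remainder exactly. We take
$$B=W^m,\qquad A=T(B),\qquad \Sigma=3\cdot2^{p-2}.$$
Adding and then subtracting $\Sigma$ rounds any number of modulus at most $2^{p-2}$ to a nearest integer. The step has eleven operations, whatever the order $m$.

\begin{algorithm} Compensation of order $m$ - {\tt rsqrtStep(x,y)}
\hrule
\begin{algorithmic}
\State {$\hat e$ = fma($-x$, $y*y$, 1)}
\State {$E$ = fma($\hat e$, $2^b$, $\Sigma$) $-\ \Sigma$}
\State {$D$ = $B-E$}
\State {$q$ = $(A/D+\Sigma)-\Sigma$}
\State {$t$ = fma($-q$, $D$, $A$)}
\State {$y'$ = $(y*t)*W^{1-m}$}
\end{algorithmic}
\hrule
\label{step}
\end{algorithm}

\subsection{Error Analysis}

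\begin{lemma}\label{onestep}
Let $m\ge2$ and $n\ge4$ be integers with $m^2(mn+2)\le p$. If $y>0$ and $|1-xy^2|\le2^{-n}$, then Algorithm \ref{step} returns $y'>0$ with $|1-xy'^2|\le2^{3-mn}$.
\end{lemma}

\begin{proof}
We have $\bu\le2^{-b-8}$ and $|\hat e-e|\le2\bu$. Hence $\xi=2^{-b}E$ satisfies $|\xi-e|\le2^{-b}$ and $|\xi|\le1/8$. In particular $0<T(E)\le2W^{m-1}$ and $B/2\le D\le2B$.

The hypothesis says that $B^m\le2^p$, and $A\le2(4B)^{m-1}\le B^m/16$. So $A,B,D$ and $T(E)$ are integers in $\F$. By \eqref{cong}, $A/D$ exceeds an integer by $T(E)/D\le4/W\le1/8$. The rounding error of the division is at most $1/16$. Therefore $q$ is that integer and $t=T(E)$ exactly.

Now $|S'|\le1$ on $[-1/8,1/8]$, and $|S(e)-(1-e)^{-1/2}|\le|e|^m\le2^{-b}$. Thus $|S(\xi)-(1-e)^{-1/2}|\le2^{1-b}$. The last line commits one rounding error, so $y'=(1+\delta)/\sqrt x$ with $|\delta|\le3\cdot2^{-b}$. The lemma follows.
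\end{proof}

\subsection{Counting the Operations}

For $x\in[1,4)$, a bounded number of Newton steps from $y=1/2$ brings us to $n=6$. Put $\kappa=p/(16n)$. While $\kappa>2$, apply Algorithm \ref{step} with $m=\lfloor2\kappa^{1/3}\rfloor\ge2$. This is allowed because $m^2(mn+2)\le2m^3n\le p$. The new value of $n$ is
$$mn-3\ge\tfrac34mn\ge\kappa^{1/3}n,$$
so the new value of $\kappa$ is at most $\kappa^{2/3}$. After at most $\lceil\log_{3/2}\log_2p\rceil$ steps we have $n\ge p/32$. The schedule and the constants depend only on $p$, and $11/\log_2(3/2)<19$.

A bounded number of ordinary Newton steps now reduces the error to $O(\bu)$. It remains to compare $f(x)$ with a bounded number of midpoints $\mu$ between neighboring floating-point numbers. Each comparison is decided by the sign of $F(x,\mu)$. This is a fixed polynomial in three floating-point numbers, so its exact sign can be found at bounded cost with floating-point expansions \cite{Shewchuk}. This proves the first part of Theorem \ref{upper}.

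\subsection{Other Algebraic Functions}

For general $f$ we use Householder's iteration \cite{Householder}, which can also be carried out at a cost independent of its order. Suppose that $|y-f(x)|\le2^{-n}$, where $n$ exceeds a suitable constant. A bounded number of bisection steps provides such a start. Put $b=mn$, round $x$ and $y$ to multiples $\tilde x$ and $\tilde y$ of $2^{-b}$, and compute
$$P(t)=2^{b\deg F}F(\tilde x,\tilde y+t)=\sum_{i=0}^{s}P_it^i.$$
The $P_i$ are integers, bounded by some $H=2^{O(b)}$ that does not depend on $x$. One root of $P$ is $\tau=f(\tilde x)-\tilde y=O(2^{-n})$. The others are bounded away from zero, because $\partial F/\partial y$ does not vanish on the graph of $f$. Define integers $u_j$ by
$$\sum_{j\ge0}u_jw^j=\Bigl(1+\sum_{i=1}^sP_iP_0^{i-1}w^i\Bigr)^{-1}.$$

If $\tau\ne0$, write $P_0/P(t)=(1-t/\tau)^{-1}\sum g_it^i$, where $g_0=1$ and $|g_i|\le c^i$ for a constant $c$. Then $u_j=(P_0/\tau)^j\sum_{i\le j}g_i\tau^i$, and hence
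$$|P_0u_{m-1}/u_m-\tau|\le2|\tau|(c|\tau|)^m.$$
This also holds if $\tau=0$, since then $P_0=0$ and $u_m=(-P_1)^m\ne0$.

By induction $|u_j|\le(2H)^j$. Let $B$ be the least power of two with $B\ge8(2H)^{m+1}$. Then
$$\frac{B^{m+s}}{B^s+\sum_{i\ge1}P_iP_0^{i-1}B^{s-i}}=\sum_{j\ge0}u_jB^{m-j}$$
is within $1/4$ of the integer $\sum_{j\le m}u_jB^{m-j}$. Two divisions of this integer by $B$, each rounded to the nearest integer, leave the remainders $u_m$ and $u_{m-1}$.

All these integers have $O(m^3n)$ bits. Take $m=\lfloor c'(p/n)^{1/3}\rfloor$ with a small constant $c'$. Then they are less than $2^{p-4}$ and are computed exactly, as in Lemma \ref{onestep}. While $m\ge2$, the computed value of $\tilde y+P_0u_{m-1}/u_m$ is within $2^{-3mn/4}$ of $f(x)$. So $p/n$ becomes bounded after $O(\log\log p)$ steps, and we finish as before. Theorem \ref{upper} is proved.

\section{A lower bound for every program}

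A program can extract its rounding errors, magnify them and compute with them, as Algorithm \ref{step} does. We therefore cannot treat them as small perturbations. Instead we find one execution near which each rounded value either has an error that can be varied independently, or is an exact polynomial in earlier values. Freezing the independent errors turns the output into a function built from rational operations and square roots. We then show that such a function cannot follow $f$ closely enough. The notation of Section 2 is no longer in use.

\subsection{Reduction to Integers}

Put $\theta=2^{-\lceil\sqrt p\rceil}$ and $N=2^{Cp}$, where $C\ge1$ is a constant. An {\em integer program} reads an integer $V_0\in[2^{p-1},2^p]$ at step $0$ and computes integers $V_1,\dots,V_k$. An {\em exact step} sets $V_j$ to a constant, or to the sum, difference or product of two earlier values. A {\em rounding step} forms a quotient $R_j$ of earlier values, or the square root $R_j$ of an earlier value. It then sets $V_j$ to {\em any} integer for which
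$$z_j=V_j-R_j$$
has modulus less than $1$.

After each step $j\ge0$ the program receives a {\em label} $\ell_j$. This is any binary number with at most $\lceil\sqrt p\rceil+2$ significant bits such that $|V_j-\ell_j|\le\theta|\ell_j|$. The next instruction is an arbitrary function of the labels received so far. A {\em run} is any sequence of values and labels that obeys these rules. We require that in every run the denominators are nonzero, the radicands are positive and $|V_j|\le N$.

Each instruction of Section 1 can be simulated by $O(1)$ steps, with the same result in all runs. A label reveals the sign of a value, so we can compare, and a test of the remainder turns a rounding step into an exact floor. A label also reveals the bit length to within one, which a comparison makes exact. It reveals an integer of at most $\sqrt p/2$ bits completely. We may therefore store a floating-point number as its integer significand, the exponent being a known function of the labels. Aligning, rounding, shifting, packing and unpacking are done with known powers of two, and a table entry is a constant. A summand that is more than $2^{4p}$ times smaller than the other matters only through its sign, so $O(p)$ bits suffice. Square root steps arise only from square root instructions.

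Simulate the program of Theorem \ref{lower}, with $x=2^{1-p}V_0$. Append steps that truncate its output to $y=2^{1-p}V_o$, for some step $o$, and then compute
\begin{equation}
V_k=2^{(p-1)\deg F}F(x,y),\qquad\text{where } F(x,y)=O(2^{-p/2}).
\label{last}
\end{equation}
By padding, all runs have the same length $k$, and $k$ exceeds any constant we need. With a large absolute constant $A$, put
$$K=k^{Ak},\qquad d_0=K,\qquad d_{r+1}=d_r^{K^5}.$$
Then $\log\log d_{k+2}=O(k^2\log k)$. To prove Theorem \ref{lower} it is therefore enough to derive a contradiction from
\begin{equation}
d_{k+2}\le p^{1/10}.
\label{short}
\end{equation}
We assume \eqref{short} from now on. We shall often use the consequence that $N^{1/M}\ge2^{p^{9/10}}$ for $M\le d_{k+2}$.

\subsection{Small Fractional Parts}

Write $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer. Results like the next lemma are classical \cite{Schmidt,Maynard}. We need uniformity in the degree, so we give a proof by Vinogradov's method.

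\begin{lemma}\label{recur}
There is an absolute integer constant $A_0$ with the following property. For $J\ge2$, $0<\varepsilon\le1/2$ and real $c_1,\dots,c_J$, some positive integer $q\le\varepsilon^{-J^{A_0}}$ satisfies $\langle c_nq^n\rangle\le\varepsilon$ for all $n\le J$.
\end{lemma}

\begin{proof}
Let $l=J\tau$ with $\tau$ a positive integer. Let $\mathcal J$ count the solutions of $v_1^n+\dots+v_l^n=v_{l+1}^n+\dots+v_{2l}^n$, $1\le n\le J$, in integers $1\le v_i\le H$. Vinogradov's mean value theorem \cite[Chapter VI]{Karatsuba} gives
$$\mathcal J\le DH^{2l-J(J+1)/2+\zeta},$$
where $\zeta=\frac12J(J+1)(1-1/J)^\tau$ and $D=l^{6l}(2J)^{4(J+1)l}$. Choose $\tau=O(J\log J)$ so that $\zeta\le1/(16J)$. Put
\begin{gather*}
L=\lceil(J/\varepsilon)^6\rceil,\qquad\delta=\tfrac12(2L+1)^{-J},\\
\Gamma_0=\delta^{-4l^2}D^2(2l)^{2J},\qquad\Gamma=\lceil200L\Gamma_0^4\rceil^2.
\end{gather*}
Then $\Gamma\le\varepsilon^{-J^{O(1)}}$. We show, by induction on the number $s$ of nonzero $c_n$, that there is a solution $q\le\Gamma^{2s}$. The case $s=0$ is trivial. Let $s\ge1$ and $H=\Gamma^s$. We may suppose that no product $q=vw$ with $v,w\le H$ is a solution.

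At all such $q$ we have $\prod_{c_n\ne0}\cos^{2L}(\pi c_nq^n)\le\exp(-L\varepsilon^2)\le\delta$. The Fourier expansion of this product has nonnegative coefficients with sum $1$, and its constant term is at least $2\delta$. Write $e(\alpha)=\exp(2\pi i\alpha)$. It follows that there are integers $|h_n|\le L$ such that the numbers $\alpha_n=h_nc_n$ are not all zero and
$$\Bigl|\E_{v,w\le H}\,e\Bigl(\sum\alpha_nv^nw^n\Bigr)\Bigr|\ge\delta.$$
The random vector with coordinates $v_1^n+\dots+v_l^n-v_{l+1}^n-\dots-v_{2l}^n$ takes each value with probability at most $\mathcal JH^{-2l}$. Two applications of H\"older's inequality with exponent $2l$ therefore give
$$\delta^{4l^2}\le(\mathcal JH^{-2l})^2\prod_{n=1}^J\ \sum_{|\mu|<lH^n}\Bigl|\sum_{|\lambda|<lH^n}e(\alpha_n\lambda\mu)\Bigr|.$$
Fix $n$ with $\alpha_n\ne0$ and put $T=lH^n$. Bound the other factors trivially and use $H^{2\zeta}\le\Gamma^{1/8}$. This gives
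$$\E_{|\mu|<T}\bigl|\E_{|\lambda|<T}\,e(\alpha_n\lambda\mu)\bigr|\ge\kappa:=\Gamma_0^{-1}\Gamma^{-1/8}.$$

So a proportion at least $\kappa/2$ of the $\mu$ satisfy $\langle\alpha_n\mu\rangle\le1/(\kappa T)$. Two of them differ by some $b\le4/\kappa$, and $\beta=\langle b\alpha_n\rangle\le2/(\kappa T)$. Suppose $\beta>0$. Along a residue class modulo $b$, the number $\alpha_n\mu$ moves modulo $1$ in steps of $\beta$, through a total distance of at most $4/\kappa$. It enters the arc of radius $1/(\kappa T)$ about zero at most $6/\kappa$ times, and stays each time for at most $4/(\kappa T\beta)$ terms. Hence $\kappa T/2\le96/(\kappa^3T\beta)$.

In either case $\beta\le192\kappa^{-4}T^{-2}$. Thus $B=b|h_n|$ satisfies $1\le B\le\Gamma$ and $\langle Bc_n\rangle\le\Gamma H^{-2n}$. Apply the induction hypothesis to the numbers $c_iB^i$ with $i\ne n$, obtaining $q'\le\Gamma^{2s-2}$. Then $q=Bq'$ is a solution, since $\langle c_nq^n\rangle\le(\Gamma q'/H^2)^n\le\varepsilon$.
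\end{proof}

\subsection{Families of Runs}

The {\em slack} of a run is the largest of the numbers $|2x-3|$, $|z_j|$ and $|V_j-\ell_j|/(\theta|\ell_j|)$, the last taken over the nonzero labels. Choosing nearest integers and nearest labels completes any partial run with new terms of size at most $1/2$.

Let $I$ be a proper monomial ideal in variables $t=(t_1,\dots,t_n)$. For a real power series $G$ taken modulo $I$, put
$$\|G\|_\rho=\sum_{\alpha\ne0,\ t^\alpha\notin I}|G_\alpha|\rho^{|\alpha|}.$$
The quantity $|G(0)|+\|G\|_\rho$ is submultiplicative, and $\|G\|_{\varepsilon\rho}\le\varepsilon\|G\|_\rho$ for $\varepsilon\le1$.

Fix a run $a$ with values $a_0,\dots,a_k$. This also fixes a sequence of instructions. A {\em family modulo $I$ through step $j$}, with center $a$ and radius $\rho$, consists of series $V_0,\dots,V_j\in\Z[[t]]/I$ that obey the exact steps and satisfy
$$V_i(0)=a_i,\qquad\|V_i\|_\rho\le|a_i|/2,\qquad\|z_i\|_\rho\le1.$$
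The last condition applies to rounding steps, with $R_i$ expanded as a power series. The family is {\em complete} if $I=0$ and $j=k$. Its {\em rank} is then the generic rank of its Jacobian matrix.

If $I=0$ and $\rho=N^{1/M}$, integrality forces each $V_i$ to be a polynomial of degree at most $M$. Put $\eta=2^{-p^{2/3}}/\theta$. If also the center has slack less than $1-\eta$, then every integer point with
\begin{equation}
\max_l|t_l|\le2^{-p^{2/3}}\rho
\label{near}
\end{equation}
gives a partial run with the same labels. Its slack exceeds that of $a$ by at most $\eta$.

We now choose an extremal family. A {\em state of level $r$} is a complete family in at most $2k+2$ variables, of radius $N^{1/d_r}$ and rank at least $r$. Thus $r\le k+1$, and a single run is a state of level $0$. Order the states lexicographically by $(|\ell_0|,\dots,|\ell_k|,r)$.

Start with $\sigma=1/2$ and a run of slack at most $\sigma$. As long as there is a larger state whose center has slack at most $\sigma+2\eta$, pass to it and increase $\sigma$ by $2\eta$. There are at most $2^{2\sqrt p}$ labels, so there are at most $(k+2)2^{2(k+1)\sqrt p}$ moves. Since $k\le\log p$, the process stops with $\sigma<3/4$. Let $r$ be the final level. The final family has rank exactly $r$, for otherwise it would be a state of level $r+1$.

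Move its center to an integer point, with coordinates at most $(k+1)^2d_r$, at which the Jacobian of $(V_0,\dots,V_j)$ has its generic rank for every $j$. This is possible because we need only avoid the zeros of a product of minors, of degree at most $(k+1)^2d_r$. Keep $r$ variables whose columns are independent at the new center, and set the others to zero. We obtain a complete family $\Phi$ in $r$ variables, of radius $N^{1/d}$ with $d=2d_r$. From now on $a$ is its center, and all families are centered at $a$. Since $a$ has slack at most $\sigma+\eta$, we have two properties.
\begin{enumerate}
\item[(M1)] No run whose slack exceeds that of $a$ by at most $\eta$ has a lexicographically larger sequence $(|\ell_0|,\dots,|\ell_k|)$.
\item[(M2)] Every complete family of radius $N^{1/d_{r+1}}$ in at most $2k+2$ variables has rank at most $r$.
\end{enumerate}

\begin{lemma}\label{extend}
Let $\Psi$ be a family modulo $I$ through step $j$, in $n\le2k+2$ variables, of radius $N^{1/M}$. Suppose that $M\ge2$ is an integer with $M^K\le d_{k+2}$. Then there are positive integers $q_l\le N^{1/M}$ and a complete family of radius $N^{1/M^K}$ that agrees with $\Psi(q_1t_1,\dots,q_nt_n)$ modulo $I$ through step $j$.
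\end{lemma}

\begin{proof}
Take for $V_0$ the representative with no monomials in $I$, and continue step by step, updating $M$. Suppose that steps $0,\dots,i-1$ have been constructed, and that they and the rescaled $\Psi$ have radius $\rho=N^{1/M}$. We first construct $V_i$ as an integer polynomial of degree at most $2M'$, with $\|z_i\|_{\rho'}\le1$ at a rounding step, where $\rho'=N^{1/M'}$. At an exact step $V_i$ is determined and we take $M'=M$.

At a rounding step we have $\|R_i\|_\rho\le3N$. Put $J=4M$, $J_*=(J+1)^n$ and $\omega_l=(J+1)^{l-1}$. The monomials $t^\alpha$ of degree at most $J$ have distinct weights $\omega\cdot\alpha<J_*$. Define $\varepsilon$ by $\varepsilon^{-J_*^{A_0+1}}=\rho^{1/4}$. By Lemma \ref{recur} there is a rescaling $t_l\mapsto q^{\omega_l}t_l$, with all $q^{\omega_l}\le\rho^{1/4}$, after which every coefficient of $R_i$ of degree $1,\dots,J$ is within $\varepsilon$ of an integer.

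Give $V_i$ the constant term $a_i$ and, if $i\le j$, the coefficients outside $I$ that the rescaled $\Psi$ prescribes. For each remaining monomial, take the integer nearest to the coefficient of $R_i$ if the degree is at most $J$, and zero otherwise. With $\rho'=\varepsilon^{-1/(2J)}\le\rho^{1/4}$, these three kinds of terms give
$$\|z_i\|_{\rho'}\le\rho^{-1/2}+J_*\varepsilon^{1/2}+3N\rho^{-J/2}\le1.$$
Here $M'=8JJ_*^{A_0+1}M=M^{O(k)}$. Also $\|V_i\|_{\rho'}\le3N+1$, so $\deg V_i\le2M'$.

It remains to bound $V_i$ relative to $a_i$, which may be small because of cancellation. Each integer point satisfying \eqref{near} for the radius $\rho'$ gives a partial run with labels $\ell_0,\dots,\ell_{i-1}$ and next value $V_i(t)$. Complete it by nearest choices. If $|V_i(t)|>2|a_i|$, its next label has modulus greater than $|\ell_i|$, contrary to (M1). So $|V_i|\le2|a_i|$ on the grid $h\{0,\dots,2M'\}^n$, where $h=\lfloor2^{-p^{2/3}}\rho'/(2M')\rfloor$. By Newton's forward difference formula, the moduli of the coefficients of $V_i(ht)$ have sum at most $2^{n(2M'+1)+1}|a_i|$. In view of \eqref{short}, this gives $\|V_i\|_{\sqrt{\rho'}}\le|a_i|/2$.

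Each step thus replaces $M$ by $2M'$, which lies between $2M$ and $M^{O(k)}$. If $A$ is large, the final value is at most the $K$th power of the initial one. Since the radius is at least square-rooted at each step, the product of the rescalings is at most the initial radius.
\end{proof}

\subsection{The Free Steps}

Call step $j$ {\em free} if it raises the rank of the Jacobian of $(V_0,\dots,V_j)$ in $\Phi$. Exact steps are not free. Let $j_1<\dots<j_r$ be the free steps and put $Y_l=V_{j_l}-a_{j_l}$. On $\Phi$ the map $t\mapsto Y$ has an invertible linear part, so
$$V_j=Q_j(Y),\qquad Q_j\in\Q[[Y_1,\dots,Y_r]].$$
The ranks at the center are the generic ranks. Hence $Q_j$ involves only those $Y_l$ with $j_l\le j$.

\begin{lemma}\label{rigid}
The identities $V_j=Q_j(Y)$ hold on every complete family $\Psi(s)$ of radius $N^{1/d^{K^3}}$ in at most $k+1$ variables.
\end{lemma}

\begin{proof}
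Modulo the ideal generated by all products $t_ls_{l'}$, the sum $\Phi(t)+\Psi(s)-a$ is a family of radius $N^{1/M}$, where $M=2d^{K^3}$. We have $M^K\le d_{r+1}$. Lemma \ref{extend} gives a complete family that restricts to a rescaled $\Phi$ at $s=0$ and to a rescaled $\Psi$ at $t=0$. By (M2) its rank is $r$. So in the formal coordinates $(Y,s)$ every $V_j$ is independent of $s$, and setting $s=0$ shows that it equals $Q_j(Y)$. Now set $t=0$.
\end{proof}

Put $m=d^K$. Lemma \ref{rigid} applies to the families given by Lemma \ref{extend} when $n\le k+1$ and $M\le m^K$. Applying this to the family $V_0=a_0+t$ through step $0$ shows that $Q_0$ is not constant. Hence $r\ge1$ and $j_1=0$.

Let $x_0=2^{1-p}a_0$. We introduce the coordinates
$$Z_1=x-x_0=2^{1-p}Y_1,\qquad Z_l=z_{j_l}(Y)-z_{j_l}(0)\quad(l\ge2).$$
For $l\ge2$, the difference $Z_l-Y_l$ is a series in $Y_1,\dots,Y_{l-1}$, so this change of variables is triangular and invertible. For $G\in\R[[Y]]=\R[[Z]]$, let $[G]_n$ be the sum of the moduli of its coefficients {\em in the variables $Z$}, in degrees $0,\dots,n$. This is submultiplicative. We write $[G]$ for $[G]_m$.

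On $\Phi$ we have
\begin{equation}
\|Z_l\|_{N^{1/d}}\le1.
\label{slow}
\end{equation}
Let $\Lambda\subset\R^r$ be the image of $\Z^r$ under the linear part of $Y\mapsto Z$. By \eqref{slow}, the linear part of $\Phi$ supplies $r$ independent vectors of $\Lambda$ of sup norm at most $N^{-1/d}$. Put $\mu=rN^{-1/d}$. Then $\Lambda$ has a basis $e_1,\dots,e_r$ of vectors of norm at most $\mu$, and every point of $\R^r$ is within $\mu$ of $\Lambda$.

\begin{lemma}\label{jets}
We have $[Q_j]\le N^{1/m^3}|a_j|$ for all $j$. The coefficients of the $Q_j$ in the variables $Y$, up to degree $m$, have a common denominator at most $N^{1/m^3}$.
\end{lemma}

\begin{proof}
Put $E_j=N^{1/m^{3(k+1-j)}}$. We show by induction that $[Q_i]\le E_j|a_i|$ and $[z_i]\le E_j$ for $i\le j$, and that these $Q_i$ have a common denominator at most $E_j$ up to degree $m$. This is clear for $j=0$. Assume it for $j-1$, with denominator $b$. Write $E=E_{j-1}$, so that $E_j=E^{m^3}$.

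Suppose first that step $j=j_l$ is free. Then $Q_j=a_j+Y_l$ has integer coefficients and $[z_j]\le2$. Also $a_j\ne0$, since $V_j$ is not constant on $\Phi$. The geometric or binomial series gives $[R_j]\le E^{m+1}|R_j(0)|\le2E^{m+1}|a_j|$. This gives the bound for $Q_j=R_j+z_j$.

Now suppose that step $j$ is not free. Let $I$ be generated by the monomials of degree $m+1$ in $t_1,\dots,t_r$, and put $h=E^{-3}$. We build $Y(t)\in b\Z[t]^r$, with $Y(0)=0$, in two ways. The linear part of $Z(t)$ is to be $\sum t_lv_l$, where either
\begin{enumerate}
\item[(i)] $v_l=be_l$, or
\item[(ii)] $v_l\in b\Lambda$ is within $b\mu$ of $h$ times the $l$th unit vector.
\end{enumerate}
Each coefficient vector of $Z(t)$ is the sum of an element of $b\Lambda$ that we may choose and a vector determined by lower degrees. We can therefore make all coefficient vectors of degree $2,\dots,m$ have norm at most $b\mu$.

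Both $E^{m+5}$ and $r(m+1)^r$ are at most $N^{1/(2d)}$, so
\begin{equation}
(m+1)^rb\mu\le E^{-m-4}.
\label{tiny}
\end{equation}
In both cases it follows that $\|Z_l(t)\|_E\le1/(2E)$ modulo $I$. By the induction hypothesis, the series $Q_i(Y(t))$ with $i<j$ form a family modulo $I$ of radius $E$. Apply Lemmas \ref{extend} and \ref{rigid}, and recall that $Q_j$ and $z_j$ involve only free steps before $j$. We get integers $1\le q_l\le E$ such that $Q_j(Y(q_1t_1,\dots,q_rt_r))$ has integer coefficients modulo $I$. We also get
\begin{equation}
\|Q_j(Y(t))\|_1\le|a_j|/2,\qquad\|z_j(Y(t))\|_1\le1\qquad\text{modulo }I.
\label{bounded}
\end{equation}

In case (i), the map $t\mapsto Y(t)/b$ has a unimodular linear part, so its formal inverse has integer coefficients. Hence $(bq_1\cdots q_r)^m\le E_j$ is a common denominator for $Q_0,\dots,Q_j$ up to degree $m$.

In case (ii), write $Z(t)=h(t+W(t))$. By \eqref{tiny}, $\|W_l\|_1\le E^{-m-1}$. Modulo $I$, the substitution $t\mapsto t+W(t)$ therefore changes any series by at most half its size, where size means the sum of the moduli of all coefficients. So \eqref{bounded} gives $[Q_j]\le3h^{-m}|a_j|$ and $[z_j]\le4h^{-m}$. Since $4h^{-m}\le E_j$, the induction is complete.
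\end{proof}

\subsection{The Other Steps Are Polynomials}

A power series with integer coefficients and radius of convergence greater than one is a polynomial. We need an analogue in which integrality holds in the coordinates $Y$ and the bounds hold in the coordinates $Z$.

\begin{lemma}\label{poly}
Every $Q_j$ is a polynomial in $Y$ of degree at most $D=d^{(4k+4)^{k+1}}$.
\end{lemma}

\begin{proof}
Identify $\Q[[Y]]$ with $\Q[[t]]$ by means of $\Phi$. For an integer $c\ge d$, say that $G\in\Q[[Y]]$ has {\em weight $c$} if
\begin{itemize}
\item $G$ is a polynomial in $t$ of degree at most $c$,
\item its coefficients in $Y$ are integers up to degree $m-c$, and
\item $[G]_{m-c}\le N^c$.
\end{itemize}
By Lemma \ref{jets}, a nonzero multiple of $Q_j$ has weight $d$. We prove the following claim. If $G\in\Q[[Y_1,\dots,Y_l]]$ has weight $c$, and $c'=c^{4k+4}\le m/2$, then
$$G=\sum_{i<n}G_iY_l^i,\qquad n\le c^{3k+3},$$
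where each $G_i\in\Q[[Y_1,\dots,Y_{l-1}]]$ has weight $c'$. As $D\le m/2$, applying this for $l=r,\dots,1$ proves the lemma.

Put $J=d(c+1)$, $n=(J+1)^r\le c^{3k+3}$ and $m'=m-c-n$. Then $m'\ge J+rd$. Let $\partial=\partial/\partial Y_l$. By triangularity, $\partial$ acts on series in $Y_1,\dots,Y_l$ as $\partial/\partial Z_l$, with an extra factor $2^{1-p}$ if $l=1$. For $i\le n$ we therefore have
$$[\partial^iG]_{m'}\le m^nN^c\le N^{c+1}.$$
For $|\alpha|\le m'$, the coefficient of $t^\alpha$ in $\partial^iG$ is an integer. By \eqref{slow} its modulus is at most $N^{c+1-|\alpha|/d}$. So it vanishes when $J<|\alpha|\le m'$.

By Cramer's rule, $\partial=\Delta^{-1}\sum_\nu B_\nu\,\partial/\partial t_\nu$, where $\Delta$ and the $B_\nu$ are polynomials in $t$ of degree at most $rd$ and $\Delta(0)\ne0$. Suppose that $\partial^{i-1}G$ is a polynomial in $t$ of degree at most $J$. Let $H$ be the truncation of $\partial^iG$ at degree $J$. Then $\Delta(\partial^iG-H)$ is a polynomial of degree at most $J+rd$ with no terms of degree at most $m'$, so it is zero.

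Thus $G,\partial G,\dots,\partial^nG$ are all polynomials in $t$ of degree at most $J$. There are more of them than there are such monomials, so they are linearly dependent. They therefore span a $\partial$-stable complex vector space of dimension at most $n$.

Let $H$ be an eigenvector in this space, with $\partial H=\lambda H$. The $r$ polynomials $Y_l(t)$ are algebraically independent, so $H$ has a minimal equation $H^s+\dots+u_0=0$ over $\C(Y)$, with $u_0\ne0$. Differentiating it and subtracting $s\lambda$ times the equation gives $\partial u_0=s\lambda u_0$, by minimality. For a nonzero rational function this forces $\lambda=0$. So $\partial$ is nilpotent on the space, and $\partial^nG=0$.

It follows that $G=\sum_{i<n}G_iY_l^i$ with
$$G_i=\frac1{i!}\sum_{\nu<n-i}\frac{(-Y_l)^\nu}{\nu!}\,\partial^{i+\nu}G.$$
Each $G_i$ has degree at most $J+nd$ in $t$, and integer coefficients in $Y$ up to degree $m'$. Since $[Y_l]\le N^2$ by Lemma \ref{jets}, we also have $[G_i]_{m'}\le N^{c+2+2n}$. So $G_i$ has weight $c'$.
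\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Freeze the free rounding errors by setting $Z_2=\dots=Z_r=0$. Each $Q_j$ becomes a power series in $x-x_0$. At a free rounding step it is a constant plus a quotient or square root of earlier series. At any other step $j\ge1$ it is, by Lemma \ref{poly}, a polynomial of degree at most $D$ in earlier series.

All these series therefore lie in a field obtained from $\C(x)$ by adjoining at most $k$ square roots. In case (a) the field is $\C(x)$ itself. On the corresponding curve, $x$ has at most $2^k$ poles, counted with multiplicity. Each step multiplies the largest number of poles by at most $(k+1)D$. So every series has at most $D'=2^k((k+1)D)^k$ poles. If $A$ is large, $(2^k+1)D'\le m$.

Let $y(x)$ be the series of the output, and put $g=F(x,y(x))$. By \eqref{last} and Lemma \ref{jets}, $[g]\le2^{-p/3}$. Write the irreducible equation of $g$ as
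$$P(x,g)=\sum_{i\le2^k}P_i(x)g^i=0,\qquad\deg P_i\le D',\qquad\max_i\,[P_i]=1.$$
From $P_0=-\sum_{i\ge1}P_ig^i$ we get
\begin{equation}
[P_0]\le2^{1-p/3}.
\label{small}
\end{equation}

The Galois group of $F$ over $\C(x)$ is its monodromy group. Fix finitely many polygonal loops with a common base point that realize all its elements. They are to avoid the zeros of the discriminant and of the leading coefficient of $F$ in $y$, and they depend only on $F$. We translate them together by a vector in a small fixed disc. The translations that bring them within $\varepsilon$ of a given point have measure $O(\varepsilon)$. The nonzero $P_i$ have at most $m$ zeros in all. So we can keep the loops at distance $\Omega(1/m)$ from these zeros, and also avoid the singular points of $y$. Factoring each nonzero $P_i$ shows that on the loops
\begin{equation}
\log|P_i(x)|=\log[P_i]+O(m\log m).
\label{flat}
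\end{equation}

We claim that some branch $\tilde y$ of $y$ satisfies
\begin{equation}
|F(x,\tilde y(x))|\le2^{-\sqrt p}
\label{follow}
\end{equation}
throughout every continuation along the loops. If $P_0=0$, then $g=0$ and this is clear. Otherwise let $\gamma$ be a root of $P(x,\cdot)$ at a point of the loops. The two largest terms $|P_i(x)\gamma^i|$ are within a factor $2^k$ of each other. By \eqref{flat}, $\log|\gamma|$ lies in a union of at most $4^k$ intervals of length $O(m\log m)$ that does not depend on $x$. Hence continuation changes $\log|\gamma|$ by at most $O(4^km\log m)$, however many turns are made.

At the base point, choose $i\ge1$ with $[P_i]=1$. The smallest root satisfies $|\gamma|\le2^k|P_0/P_i|^{1/i}$. By \eqref{small} and \eqref{flat}, $\log_2|\gamma|\le-p/2^{k+2}$. This root is $F(x,\tilde y(x))$ for some branch $\tilde y$. Since $4^k\le m\le p^{1/10}$, the claim follows.

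Along the loops, the roots of $F(x,\cdot)$ are uniformly separated and the leading coefficient is bounded away from zero. By \eqref{follow}, $\tilde y$ is close to exactly one of these roots and follows it under continuation. The monodromy group is transitive on the roots.

In case (a), some loop moves this root, while the rational function $\tilde y$ returns to its starting value. In case (b), the group has an element of odd prime order, and some conjugate of it moves this root. The root then fails to return after $2^s$ turns of the corresponding loop, for every $s$. But $y$ lies in a tower of quadratic extensions of $\C(x)$, whose Galois closure has a $2$-group as its group. So $\tilde y$ does return after $2^s$ turns for some $s$. In both cases we have a contradiction. Hence \eqref{short} is false, and Theorem \ref{lower} is proved. \qed

\section{Conclusions}

Without a square root instruction, the cost of the correctly rounded reciprocal square root is $(\log\log p)^{\Theta(1)}$. This is exponentially smaller than the cost of Newton's or Halley's method, and yet no choice of seed, magic constants or compensation makes it bounded. The same holds for every algebraic function, in the sense of Section 1, that is not rational. Adding the square root instruction does not change this conclusion for functions that cannot be expressed by square roots.

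The results are asymptotic, and Algorithm \ref{step} offers no saving in single or double precision. We have not determined the exponent of $\log\log p$, which lies between $1/2$ and $1$. The lower bound also does not cover arbitrary bitwise operations on full words.

\end{document}
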